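# Removing the Lever Arm: Time-Invariant Frame-Independent Regulation of the Equivariant Error of a Submersible Needs Exactly Three States

Claude

*Autonomous unpublished manuscript*

## Abstract

The submersible tracking control of Hampsey et al. (2026) regulates a right-invariant error on $\mathbf{SE}(3)$, and its gains carry a lever arm to the inertial origin. We keep their error and feedforward and remove the lever arm, even though $\mathbf{SE}(3)$ has no bi-invariant Riemannian metric. Our regulator is time-invariant, has three states, and depends on neither the inertial nor the body frame. It exponentially tracks every reference below a prescribed speed, bounded or not, from a prescribed compact set of errors with attitude error less than $\pi$.

The regulator is open-loop unstable, and this cannot be avoided. Every time-invariant $C^1$ regulator whose decay rate and overshoot are uniform in range has an unstable real pole and fails on some fast reference. No continuous time-invariant frame-independent regulator with fewer than three states is even asymptotically stabilising. Allowing periodic gains, we characterise the connected matrix Lie groups that admit a frame-independent, locally exponentially stabilising $C^1$ regulator. Among the groups $\mathbf{SE}(d)$ with $d\ge2$, only $\mathbf{SE}(3)$ does.

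## 1 Introduction

A common way to make a mechanical system track a trajectory is to form an error, apply a feedforward, and regulate the error with a fixed law. On a Lie group there are two natural errors. The left-invariant error leads to well-established controls that do not depend on the inertial frame (Bullo and Murray, 1995, 1999; Maithripala et al., 2006; Welde and Kumar, 2024). On $\mathbf{SE}(3)$, their gains single out a point of the body or use its inertia tensor. The right-invariant error needs no body frame, but Bullo and Murray (1995) objected to its dependence on the inertial frame.

Hampsey et al. (2024, 2025) extended the right-invariant error to phase space and showed that its dynamics are Lie-Poisson. Hampsey et al. (2026) applied this to a submersible with added mass. Their proportional-derivative (PD) law is shown to converge locally, and convergence of the physical state is obtained for bounded references. They name the lever arm between the inertial origin and the reference as the main drawback of the design, and leave its mitigation to future work.

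There is a classical reason to expect that the lever arm must stay. The only frame-independent quadratic forms on twists are combinations of the degenerate Killing form and the indefinite Klein form (Žefran et al., 1996). Hence no positive-definite gain is frame independent.

In this paper, we determine what it takes to remove the lever arm within the architecture of Hampsey et al. (2026). We fix notation in §2 and recall the model and the error in §3 and §4. In §5 we construct a frame-independent regulator with three states from the two invariant forms. It gives semi-global exponential tracking of all references below a given speed, with constants that do not depend on where the reference goes. We know of no earlier stabilising regulator of this kind. In §6 we show that, for time-invariant regulators, its three states, its instability and its speed limit are all necessary. In §7 we allow periodic gains and treat general groups, and §8 discusses limitations.

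The construction uses a two-time-scale argument in the manner of Kokotović et al. (1986). The lower bounds use the parity argument of strong stabilisation (Youla et al., 1974) and the index of a stable equilibrium (Krasnosel'skii and Zabreiko, 1984). The periodic law borrows the principle of the Paul trap and of vibrational control (Paul, 1990; Meerkov, 1980; Bullo, 2002).

## 2 Preliminaries

We write poses as $(R,x)\in\mathbf{SE}(3)$, twists as $(\omega,v)\in\mathbb R^6$ and wrenches as $(\tau,f)\in\mathbb R^6$. The standard basis of $\mathbb R^3$ is $\mathbf n_1,\mathbf n_2,\mathbf n_3$. Set

$$
\operatorname{Ad}_{(R,x)}=\begin{pmatrix}R&0\\x^\times R&R\end{pmatrix},\quad
\operatorname{ad}_{(\omega,v)}=\begin{pmatrix}\omega^\times&0\\v^\times&\omega^\times\end{pmatrix},\quad
\mathcal B=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad
\mathcal K=\begin{pmatrix}0&I\\I&0\end{pmatrix},
$$

with $\operatorname{Ad}^*=\operatorname{Ad}^\top$ and $\operatorname{ad}^*=\operatorname{ad}^\top$. A matrix $K$ is *invariant* if $\operatorname{Ad}_G^\top K\operatorname{Ad}_G=K$ for all $G$. The Killing form $\mathcal B$ (suitably scaled) and the Klein form $\mathcal K$ are invariant, and $\det\mathcal K=-1$.

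**Lemma 2.1.** *If $H\in\mathbb R^{6\times6}$ satisfies $\operatorname{Ad}_{(I,x)}^\top H\operatorname{Ad}_{(I,x)}=H$ for all $x$, then $\det H\le0$.*

*Proof.* The upper right block of the identity gives $x^\times H_{22}=0$, so $H_{22}=0$. The upper left block then gives $H_{12}x^\times=x^\times H_{21}$. Applying this to $x$ shows that every nonzero vector is an eigenvector of $H_{21}$. Thus $H_{21}=cI$, then $H_{12}=cI$, and $\det H=-c^6$. ∎

A pose $E=(R,x)$ with rotation angle less than $\pi$ has logarithm $e=(\theta,\rho)$, where

$$
R=\exp\theta^\times,\qquad \rho=\Gamma(\theta)x,\qquad \Gamma(\theta)=\Big(\int_0^1\exp(s\theta^\times)\,ds\Big)^{-1}.
$$

Note that $\theta^\top\rho=\theta^\top x$ and $|x|\le|\rho|$. If $\dot E=Eu^\wedge$ with $u=(\omega,v)$, then $\dot\theta=\Gamma(\theta)^\top\omega$ and

$$
\dot e=\Lambda(e)u,\qquad \Lambda(e)=\Big(\int_0^1\exp(-s\operatorname{ad}_e)\,ds\Big)^{-1}.
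$$

For a symmetric invariant $K$ one has $e^\top K\operatorname{ad}_e=0$, and therefore

$$
\tfrac{d}{dt}\tfrac12e^\top Ke=u^\top Ke. \tag{1}
$$

We use the following standard robustness property (cf. Khalil, 2002, Chapter 9).

**Lemma 2.2.** *Let $\dot Y=g(t,Y)$ be smooth and periodic in $t$, or autonomous. Suppose that the origin is exponentially stable and attracts all solutions with $Y(0)$ in a compact set $\mathcal C$. Then there are $\delta,c,C>0$ such that every solution of*

$$
\dot Y=g(t,Y)+\Delta(t)Y,\qquad \|\Delta(t)\|\le\delta,\qquad \operatorname{dist}(Y(0),\mathcal C)\le\delta,
$$

*satisfies $|Y(t)|\le C\mathrm e^{-ct}|Y(0)|$. The constants can be chosen uniformly over a compact set of parameters of $g$ for which the hypotheses hold.*

*Proof.* A quadratic Lyapunov function of the linearisation remains one for the perturbed system on a fixed ball, provided $\delta$ is small. By compactness and Grönwall's inequality, the perturbed solutions enter a given smaller ball within a bounded time. Until then they stay in a compact set on which $|\dot Y|\le C|Y|$. ∎

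## 3 Dynamical model for the submersible

The vehicle is fully actuated and neutrally buoyant, with coincident centres of mass and buoyancy (Leonard, 1997; Hampsey et al., 2026). Its pose $Q=(R,x)$, body velocity $U=(\omega,v)$ and momentum $P=(\Pi,p)=\mathbb IU$ satisfy

$$
\dot Q=QU^\wedge,\qquad \dot P=\operatorname{ad}^*_UP+F,\qquad \mathbb I=\begin{pmatrix}J&D\\D^\top&M\end{pmatrix}>0. \tag{2}
$$

With $F=(\tau,f)$, the momentum equations read $\dot\Pi=-\omega\times\Pi-v\times p+\tau$ and $\dot p=-\omega\times p+f$. Writing $J_0=J-DM^{-1}D^\top>0$, one has

$$
v=M^{-1}(p-D^\top\omega),\qquad \Pi=J_0\omega+DM^{-1}p,\qquad U^\top\mathbb IU=\omega^\top J_0\omega+p^\top M^{-1}p. \tag{3}
$$

## 4 Lie Group Error and Regulators

A reference $(Q_d,U_d,P_d,F_d)$ is a solution of (2) on $t\ge0$ with continuous input. Put $u=U-U_d$. The equivariant error of Hampsey et al. (2026) is

$$
Q_E=QQ_d^{-1},\qquad U_E=\operatorname{Ad}_{Q_d}u,\qquad P_E=\operatorname{Ad}^*_{Q_d^{-1}}\mathbb Iu,
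$$

and we write $e_E=(\theta_E,\rho_E)=\log Q_E$. Their control has the form

$$
F=F_d-\operatorname{ad}^*_uP_d-\operatorname{ad}^*_{U_d}\mathbb Iu+\operatorname{Ad}^*_{Q_d}F_E, \tag{4}
$$

where $F_E$ is a PD function of $(Q_E,U_E)$. The lever arm is the block of $\operatorname{Ad}_{Q_d}$ that contains $x_d^\times$. We keep (4) throughout and vary only the law that produces $F_E$.

The physical error is measured by $u$ and by

$$
e=(\theta,\rho)=\log(Q_d^{-1}Q)=\operatorname{Ad}_{Q_d}^{-1}e_E.
$$

Indeed, $\|R-R_d\|\le|\theta|$ and $|x-x_d|\le|\rho|$. From $\dot Q_E=Q_EU_E^\wedge$ and (4),

$$
\dot e=\Lambda(e)u-\operatorname{ad}_{U_d}e,\qquad \mathbb I\dot u=\operatorname{ad}^*_u\mathbb Iu+\operatorname{Ad}^*_{Q_d}F_E. \tag{5}
$$

**Definition 4.1.** A *regulator with $n\ge0$ states* is a system

$$
\dot z_E=\phi(z_E,e_E,U_E,P_E),\qquad F_E=\kappa(z_E,e_E,U_E,P_E),\qquad z_E\in\mathbb R^n,
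$$

where $\phi$ and $\kappa$ are continuous on an open neighbourhood of the origin and vanish at the origin. It is *frame independent* if its equations and domain are invariant under

$$
(z_E,e_E,U_E,P_E,F_E)\mapsto\big(G\cdot z_E,\ \operatorname{Ad}_Ge_E,\ \operatorname{Ad}_GU_E,\ \operatorname{Ad}^*_{G^{-1}}P_E,\ \operatorname{Ad}^*_{G^{-1}}F_E\big),\qquad G\in\mathbf{SE}(3),
$$

for some smooth action $G\cdot z_E$ on $\mathbb R^n$ that fixes $0$.

Regulators are time-invariant until §7. The transformation above is the effect of changing the inertial frame. A change of body frame leaves the equivariant error unchanged, so a frame-independent regulator refers to neither frame.

One might ask only that the lever arm does no harm to performance. The next definition expresses this without assuming any symmetry.

**Definition 4.2.** A $C^1$ regulator is *range-uniform* for $\mathbb I$ if there are $C,\alpha>0$ such that, for every constant reference $Q_d=(I,x_d)$, the linearised closed loop has the following two properties.

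1. Its eigenvalues have real part at most $-\alpha$.
2. Its solutions with $z_E(0)=0$ satisfy $|(e,u)(t)|\le C\mathrm e^{-\alpha t}|(e,u)(0)|$.

For a frame-independent regulator and a constant reference, the closed loop in the variables $(e,u,Q_d^{-1}\cdot z_E)$ does not depend on $Q_d$. A $C^1$ regulator of this kind is therefore range-uniform as soon as it exponentially stabilises one constant reference.

## 5 Tracking Control

For gains $a,\varepsilon,\lambda>0$ and a state $z_E\in\mathbb R^3$, consider the regulator

$$
\begin{aligned}
\dot z_E&=\lambda a\,(z_E+2\theta_E),\\
F_E&=-\lambda^2\begin{pmatrix}\theta_E+z_E\\0\end{pmatrix}-\lambda\mathcal BU_E-\varepsilon\mathcal K\Big(\lambda^2e_E+\frac\lambda aU_E\Big).
\end{aligned} \tag{6}
$$

Under a change of frame, $\theta_E$ and pure torques transform by the rotation alone. Let $z_E$ do the same. Since $\mathcal B$ and $\mathcal K$ are invariant, (6) is frame independent. It does not use the inertia or $P_E$.

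The mechanism is as follows, with $\lambda=1$. The attitude compensator $1+s+2a/(s-a)$ is stabilising for small $a$, yet its static gain is $-1$. The Klein term turns a position error $\rho$ into a torque $-\varepsilon\rho$. Because the static gain is negative, the attitude settles near $\theta=+\varepsilon\rho$. The Klein term then turns this attitude error into the restoring force $-\varepsilon^2\rho$.

**Theorem 5.1.** *Let $\mathcal I$ be a compact set of positive-definite inertias, let $0<\vartheta<\pi$, and let $L,\bar U,\alpha>0$. There are gains $a,\varepsilon,\lambda$ and a constant $C$ with the following property. For every $\mathbb I\in\mathcal I$, every reference with $\sup_t|U_d(t)|\le\bar U$, and every initial condition with*

$$
|\theta(0)|\le\vartheta,\qquad |x(0)-x_d(0)|\le L,\qquad |u(0)|\le\bar U,\qquad z_E(0)=0,
$$

*the solution of (2), (4), (6) exists for all $t\ge0$ and satisfies*

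$$
|e(t)|+|u(t)|+|z_E(t)|\le C\mathrm e^{-\alpha t}\big(|e(0)|+|u(0)|\big).
$$

*No bound on $x_d$ or on $\dot U_d$ is required.*

*Proof.* We choose $a$, then $\varepsilon$, then $\lambda$. All estimates are uniform over $\mathcal I$.

Steps 1–3 concern the *nominal system*, in which $\lambda=1$ and $Q_d$ is the identity. There $Q=\exp e^\wedge=(R,x)$, $u=(\omega,v)$, and we write $z=z_E$. Introduce $\xi=\varepsilon x$ and $\mu=Rp$. By (3), the nominal system is

$$
\begin{aligned}
\dot\theta&=\Gamma(\theta)^\top\omega,\qquad \dot z=a(z+2\theta),\qquad \dot\xi=\varepsilon Rv,\qquad \dot\mu=-\varepsilon R(\theta+\omega/a),\\
J_0\dot\omega&=-\omega\times\Pi+DM^{-1}(\omega\times p)-v\times p-\theta-\omega-z-\Gamma(\theta)\xi\\
&\qquad-\varepsilon v/a+\varepsilon DM^{-1}(\theta+\omega/a).
\end{aligned} \tag{7}
$$

The right-hand side is smooth in $X=(\theta,\omega,z,\xi,\mu)$ and in $\varepsilon$, including at $\varepsilon=0$.

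*Step 1: the attitude loop.* For $\varepsilon=0$ and $\xi=\mu=0$, system (7) reduces to

$$
\dot\theta=\Gamma(\theta)^\top\omega,\qquad J_0\dot\omega=-\omega\times J_0\omega-\theta-\omega-z,\qquad \dot z=a(z+2\theta). \tag{8}
$$

Put $w=(w_1,w_2)=(\theta+z,\omega)$ and $r_0=|w|+|z|$. Near the origin,

$$
\dot w=A_0w+O\big((r_0+a)|w|+a|z|\big),\qquad \dot z=a(2w_1-z),
$$

where $A_0w=(w_2,-J_0^{-1}(w_1+w_2))$. The matrix $A_0$ is Hurwitz. Let $A_0^\top\Sigma_0+\Sigma_0A_0=-I$ and $V=w^\top\Sigma_0w+|z|^2$. For $r_0$ and $a$ below fixed thresholds,

$$
\dot V\le-\big(1-C(r_0+a)\big)|w|^2+Ca|w||z|-2a|z|^2\le-\tfrac12|w|^2-a|z|^2.
$$

So for small $a>0$ the origin of (8) is exponentially stable, and it attracts a ball whose radius does not depend on $a$.

For $a=0$ and $z=0$, the function $\frac12\omega^\top J_0\omega+\frac12|\theta|^2$ has derivative $-|\omega|^2$. By LaSalle's principle, every solution starting at $(\theta_0,0,0)$ with $|\theta_0|\le\vartheta$ enters that ball. By compactness and continuous dependence, the same holds for all small $a>0$. Fix such an $a$.

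*Step 2: a neighbourhood of attraction independent of $\varepsilon$.* Let $0<\varepsilon\le1$. Define $y=(\xi,\mu)$ and $\eta=(\sigma,\omega,\zeta)$, where

$$
\sigma=\theta-\Gamma(\theta)\xi-(M^{-1}p)\times p,\qquad \zeta=z+2\theta.
$$

The map $X\mapsto(\eta,y)$ does not depend on $\varepsilon$ and has an invertible linear part. Put

$$
r=|\eta|+|y|,\qquad m=|\eta|+\varepsilon|y|,\qquad h=r+\varepsilon.
$$

Near the origin $r$ is comparable to $|X|$, and $\varepsilon r\le m$. In this step no constant depends on $\varepsilon$. One has

$$
\theta=\xi+O(|\eta|+r^2),\qquad v=M^{-1}\mu+O(|\eta|+r^2),\qquad \dot y=O(\varepsilon r),\qquad \dot p=O(m). \tag{9}
$$

Let $\nu=\varepsilon M^{-1}\mu$. We substitute (9) into (7), using $-\theta-z=\theta-\zeta$ and $v\times p=(M^{-1}p)\times p+O(r|\omega|)$. This gives

$$
\begin{aligned}
\dot\sigma&=\omega-\nu+O(hm),\\
J_0\dot\omega&=\sigma-\omega-\zeta-\nu/a+\varepsilon DM^{-1}\xi+O(hm),\\
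\dot\zeta&=a\zeta+2\omega+O(hm).
\end{aligned} \tag{10}
$$

Write (10) as $\dot\eta=A_1\eta+\varepsilon By+O(hm)$. The matrix $A_1$ is the linearisation of (8) in the coordinates $(\theta,\omega,z+2\theta)$, so it is Hurwitz.

Set $\tilde\eta=(\tilde\sigma,\tilde\omega,\tilde\zeta)=\eta+\varepsilon A_1^{-1}By$. Since $\varepsilon\dot y=O(\varepsilon m)$,

$$
\dot{\tilde\eta}=A_1\tilde\eta+O(hm). \tag{11}
$$

The first and third rows of (10) determine the last two components of $-\varepsilon A_1^{-1}By$, and give

$$
\omega=\tilde\omega+\nu,\qquad \zeta=\tilde\zeta-2\nu/a. \tag{12}
$$

Also, $m^2$ is comparable to $|\tilde\eta|^2+\varepsilon^2|y|^2$.

Now consider the indefinite energy

$$
\mathcal E=\tfrac12u^\top\mathbb Iu+\tfrac\varepsilon2e^\top\mathcal Ke-\tfrac12e^\top\mathcal Be=\tfrac12u^\top\mathbb Iu+\theta^\top\xi-\tfrac12|\theta|^2.
$$

By (1), (5) and (6), its derivative is exactly

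$$
\dot{\mathcal E}=-|\omega|^2-\omega^\top(\zeta+2\varepsilon v/a).
$$

By (9) and (12), $\zeta+2\varepsilon v/a=\tilde\zeta+O(hm)$. Hence

$$
\dot{\mathcal E}\le-\tfrac12|\nu|^2+C_1|\tilde\eta|^2+O(hm^2). \tag{13}
$$

Equations (7) and (9) also give

$$
\tfrac{d}{dt}(\varepsilon\xi^\top\mu)=\varepsilon^2\big(v^\top p-\xi^\top R(\theta+\omega/a)\big)=\nu^\top M\nu-\varepsilon^2|\xi|^2+O(hm^2). \tag{14}
$$

Let $A_1^\top\Sigma+\Sigma A_1=-I$ and $b=1/(4\|M\|)$, and take the Lyapunov function

$$
\mathcal L=\mathcal E+b\,\varepsilon\,\xi^\top\mu+k\,\tilde\eta^\top\Sigma\tilde\eta.
$$

We have $\theta^\top\xi-\frac12|\theta|^2=\frac12|\xi|^2-\frac12|\theta-\xi|^2$ and $\theta-\xi=\sigma+O(r^2)$. Together with (3), this yields

$$
\mathcal L=\tfrac12\big(\omega^\top J_0\omega+\mu^\top M^{-1}\mu+|\xi|^2-|\sigma|^2\big)+k\,\eta^\top\Sigma\eta+O(hr^2).
$$

Fix $k\ge C_1+1$ with $k\Sigma\ge I$. Then $\mathcal L$ is comparable to $r^2$ for small $h$. By (11), (13) and (14), for small $h$,

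$$
\dot{\mathcal L}\le-\tfrac14|\nu|^2-b\varepsilon^2|\xi|^2-|\tilde\eta|^2+O(hm^2)\le-cm^2\le-c'\varepsilon^2\mathcal L.
$$

So there is $\delta_0>0$ such that, for all small $\varepsilon>0$, the origin of (7) is exponentially stable and attracts the ball $|X|<\delta_0$.

*Step 3: large errors.* Start the nominal system at rest, with $z=0$, $|\theta_0|\le\vartheta$ and $|x_0|\le L$. Then $X(0)=(\theta_0,0,0,\varepsilon x_0,0)$. For $\varepsilon=0$ the solution follows (8), so it enters $|X|<\delta_0$ by Step 1. By compactness and continuous dependence, it also does so for all small $\varepsilon>0$. Fix such an $\varepsilon$. The origin of the nominal system is now exponentially stable and attracts the compact set $\mathcal C$ of these initial states.

*Step 4: moving references.* Put $z=R_d^\top z_E$ and $\hat u=(\hat\omega,\hat v)=u/\lambda$. Let a prime denote differentiation with respect to $\lambda t$. By frame independence, (5) and (6) become

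$$
\begin{aligned}
e'&=\Lambda(e)\hat u-\lambda^{-1}\operatorname{ad}_{U_d}e,\\
\mathbb I\hat u'&=\operatorname{ad}^*_{\hat u}\mathbb I\hat u-(\theta+z+\hat\omega,\,0)-\varepsilon\mathcal K(e+\hat u/a),\\
z'&=a(z+2\theta)-\lambda^{-1}\omega_d\times z.
\end{aligned}
$$

The pose $Q_d$ does not appear. This is the nominal system with a linear perturbation of norm $O(\bar U/\lambda)$, started within $\bar U/\lambda$ of $\mathcal C$. For large $\lambda$, Lemma 2.2 gives

$$
|(e,\hat u,z)(t)|\le C\mathrm e^{-c\lambda t}|(e,\hat u,z)(0)|,
$$

with $c$ independent of $\lambda$. Taking also $\lambda\ge\alpha/c$ proves the theorem. ∎

**Remark 5.2.** Let $\mathbb I=I_6$, $\lambda=1$, $a=0.1$ and $\varepsilon=0.01$. For every constant reference, however distant, the characteristic polynomial of the closed loop is the cube of

$$
s^5+0.9s^4+0.89s^3+0.099s^2+10^{-4}s+10^{-5}.
$$

Routh's test shows that this polynomial is Hurwitz.

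## 6 Lower Bounds

The state matrix of (6) is $\lambda aI_3$, so the regulator has a triple unstable pole. Its gains also depend on the speed bound. We first show that an unstable pole and a speed limit are forced by uniform performance alone.

**Theorem 6.1.** *Let a $C^1$ regulator, with any number of states, be range-uniform for some inertia. Let $A_c=\partial\phi/\partial z_E$ at the origin.*

*(a) The matrix $A_c$ has a real eigenvalue $s_0>0$. If the regulator is frame independent, $s_0$ can be chosen with algebraic multiplicity at least three.*

*(b) There is a smooth periodic reference with $x_d\equiv0$ for which the zero error is unstable.*

*Proof.* Write the linearised regulator as

$$
\dot z_E=A_cz_E+B_1e_E+B_2U_E+B_3P_E,\qquad F_E=C_cz_E+N_1e_E+N_2U_E+N_3P_E,
$$

and put $H_i(s)=C_c(sI-A_c)^{-1}B_i+N_i$.

(a) For the constant reference $Q_d=(I,x)$, let $T=\operatorname{Ad}_{(I,x)}$. Let $\mathcal A_x$ be the closed-loop matrix in the variables $(e,u,z_E)$, and $\chi_x$ its characteristic polynomial. The entries of $\mathcal A_x$ are polynomials in $x$. The Schur complement of the $z_E$ block in $sI-\mathcal A_x$ is

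$$
\mathcal S_x(s)=\begin{pmatrix}sI&-I\\-\mathbb I^{-1}T^\top H_1T&\ sI-\mathbb I^{-1}T^\top(H_2T+H_3T^{-\top}\mathbb I)\end{pmatrix},
$$

and $\chi_x(s)=\det(sI-A_c)\det\mathcal S_x(s)$.

We first show that $\chi_x$ does not depend on $x$. The first block row of $\mathcal A_x$ is $(0,I,0)$, and $\det T=1$. Therefore

$$
|\det\mathcal A_x|=\left|\det\begin{pmatrix}\mathbb I^{-1}T^\top N_1T&\mathbb I^{-1}T^\top C_c\\B_1T&A_c\end{pmatrix}\right|=\frac1{\det\mathbb I}\left|\det\begin{pmatrix}N_1&C_c\\B_1&A_c\end{pmatrix}\right|.
$$

The eigenvalues of $\mathcal A_x$ thus have moduli at least $\alpha$ with a fixed product, so they are bounded in $x$. The coefficients of $\chi_x$ are then bounded polynomials in $x$, and hence constant.

Choose $\delta>0$, not an eigenvalue of $A_c$, so small that $\mathcal A_0$ remains Hurwitz when $A_c$ is replaced by $A_c-\delta I$. The matrix $\mathcal S_x(\delta)^{-1}$ is the $(e,u)$ block of

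$$
(\delta I-\mathcal A_x)^{-1}=\int_0^\infty\mathrm e^{-\delta t}\exp(t\mathcal A_x)\,dt.
$$

By Definition 4.2 it is bounded in $x$, and its determinant is a nonzero constant. By Cramer's rule, $\mathcal S_x(\delta)$ is bounded in $x$. Being polynomial in $x$, it is constant. In particular $T^\top H_1(\delta)T=H_1(\delta)$ for all $x$, and Lemma 2.1 gives $\det H_1(\delta)\le0$.

The modified matrix $\mathcal A_0$ has characteristic polynomial $\det((s+\delta)I-A_c)\,q(s)$, where

$$
q(s)=\det\Big(s^2I-\mathbb I^{-1}\big[H_1(s+\delta)+sH_2(s+\delta)+sH_3(s+\delta)\mathbb I\big]\Big).
$$

Here $q(0)=\det H_1(\delta)/\det\mathbb I\le0$, while $q(s)\to+\infty$ as $s\to+\infty$. If no $H_i$ had a pole in $[\delta,\infty)$, then $q$ would vanish at some $s\ge0$, contradicting the Hurwitz property. So some $H_i$ has a real pole $s_0>0$, and $s_0$ is an eigenvalue of $A_c$.

If the regulator is frame independent, each $H_i(s)$ commutes with $\operatorname{diag}(R,R)$ for all rotations $R$. Its $3\times3$ blocks are then multiples of the identity. The leading Laurent coefficient at $s_0$ therefore has rank at least three. It factors through the generalised eigenspace of $A_c$ at $s_0$, which must have dimension at least three.

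(b) Take $x_d=0$ and $R_d(t)=\exp(\Omega t\,\mathbf n_3^\times)\exp(2\Omega t\,\mathbf n_1^\times)$. The oscillating parts of the two factors have different frequencies, so the mean of $R_d$ is $\mathbf n_3\mathbf n_3^\top\mathbf n_1\mathbf n_1^\top=0$. With $T=\operatorname{diag}(R_d,R_d)$, the linearised closed loop is

$$
\begin{aligned}
\dot e_E&=Tu,\\
\mathbb I\dot u&=T^\top(C_cz_E+N_1e_E+N_2Tu+N_3T\mathbb Iu),\\
\dot z_E&=A_cz_E+B_1e_E+B_2Tu+B_3T\mathbb Iu.
\end{aligned}
$$

Its coefficients are fixed periodic functions of $\Omega t$. The mean coefficient matrix $\bar{\mathcal A}$ is block triangular with $A_c$ as a diagonal block, so it has the eigenvalue $s_0$. The monodromy matrix is $I+(2\pi/\Omega)\bar{\mathcal A}+O(\Omega^{-2})$. For large $\Omega$ it has an eigenvalue $1+(2\pi/\Omega)(s_0+o(1))$ outside the unit circle, and the zero error is unstable. ∎

Part (a) excludes every memoryless $C^1$ law, including that of Hampsey et al. (2026), whatever its gains. It also excludes integral action and stable filters. None of these can make both the decay rate and the overshoot uniform in range.

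For frame-independent regulators, three states remain necessary without differentiability and without any requirement on the rate. We use the following theorem: if the origin is locally asymptotically stable for a continuous vector field on $\mathbb R^N$, then its index is $(-1)^N$ (Krasnosel'skii and Zabreiko, 1984; see also Coron, 2007, Chapter 11).

**Theorem 6.2.** *For any inertia and any constant reference, no continuous frame-independent regulator with $n\le2$ states makes the origin of the closed loop locally asymptotically stable.*

*Proof.* Suppose that one does. We may take $Q_d$ to be the identity, and we write $z=z_E$.

The action on $\mathbb R^n$ is trivial. Indeed, $\mathbf{SO}(3)$ acts by isometries of an averaged metric and fixes $0$. Its derivative there is a representation of dimension at most two, hence trivial, so $\mathbf{SO}(3)$ acts trivially. The kernel of the action is a normal subgroup containing $\mathbf{SO}(3)$, so it is all of $\mathbf{SE}(3)$.

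Abbreviate $\phi(z,e)=\phi(z,e,0,0)$ and $\kappa(z,e)=\kappa(z,e,0,0)=(\tau,f)$. No nonzero wrench is invariant, so $\kappa(z,0)=0$. Solutions of $\dot z=\phi(z,0)$ therefore give closed-loop solutions with $e=u=0$. It follows that $0$ is an isolated zero of $\phi(\cdot,0)$, of index $(-1)^n$.

Since $e$ is fixed by $\operatorname{Ad}_{\exp(te)}$, we have $\operatorname{ad}_e^*\kappa(z,e)=0$. That is, $\theta\times f=0$ and $\theta\times\tau+\rho\times f=0$. For $\theta\ne0$ this gives

$$
f=c(z,e)\,\theta,\qquad \tau-c(z,e)\rho\in\mathbb R\theta,
$$

where the scalar $c$ is unchanged by a change of frame.

Let $(z_j,e_j)\to(z,0)$ with $\theta_j\ne0$ and $z$ small, and fix a small $\ell>0$. A change of frame can alter the component of $\rho_j$ normal to $\theta_j$ arbitrarily. So $e_j$ is conjugate to

$$
e_j'=(|\theta_j|\mathbf n_1,\ h_j\mathbf n_1+\ell\mathbf n_2),\qquad |h_j|\le|\rho_j|,
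$$

and $e_j'\to(0,\ell\mathbf n_2)$. Since $\mathbf n_2^\top\tau(z_j,e_j')=\ell\,c(z_j,e_j)$, continuity gives

$$
c(z_j,e_j)\to c_0(z):=\ell^{-1}\mathbf n_2^\top\tau\big(z,(0,\ell\mathbf n_2)\big).
$$

Thus $c_0$ is continuous and independent of $\ell$. In the same limit $f(z_j,e_j')\to0$ and $\phi(0,e_j')=\phi(0,e_j)\to0$. Using rotational invariance, we obtain for small $\rho$

$$
\kappa\big(z,(0,\rho)\big)=(c_0(z)\rho,\,0),\qquad \phi\big(0,(0,\rho)\big)=0.
$$

If $c_0(0)=0$, every small translation is an equilibrium, which is impossible. So $\bar c:=c_0(0)\ne0$, and near the origin both $c(z,e)$ and $c_0(z)$ have the sign of $\bar c$.

Join the closed-loop vector field by a straight-line homotopy to

$$
(e,u,z)\mapsto\big(u,\ \bar c\,\mathbb I^{-1}\mathcal Ke,\ \phi(z,0)\big).
$$

Consider a zero of the homotopy near the origin. The first component forces $u=0$, since $\Lambda(e)$ is close to $I$. After multiplying the second component by $\mathbb I$, its force part forces $\theta=0$, and its torque part then forces $\rho=0$. The third component forces $z=0$.

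The two fields therefore have the same index, namely

$$
(-1)^n\operatorname{sgn}\det\begin{pmatrix}0&I\\\bar c\,\mathbb I^{-1}\mathcal K&0\end{pmatrix}=(-1)^n\operatorname{sgn}\frac{\bar c^{\,6}\det\mathcal K}{\det\mathbb I}=-(-1)^n.
$$

Asymptotic stability requires the index $(-1)^{12+n}$, a contradiction. ∎

**Remark 6.3.** The restriction $\vartheta<\pi$ in Theorem 5.1 cannot be dropped. Consider a frame-independent regulator that is defined at the error $Q_E=(\operatorname{diag}(1,-1,-1),0)$ and has unique solutions. The half-turns about the three coordinate axes all commute with $Q_E$, and together they fix no nonzero wrench. With a constant reference and $z_E(0)=0$, a vehicle at rest with this error therefore never moves.

## 7 Periodic Regulators and Other Groups

Equations (2), (4) and (5) make sense on any connected matrix Lie group $\mathbf G$, with $e$ defined near the identity. So does Definition 4.1. We now allow $\phi$ and $\kappa$ to be periodic in time. Let $\mathfrak r\subset\mathfrak g$ be the common kernel of all invariant symmetric bilinear forms on the Lie algebra $\mathfrak g$.

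**Theorem 7.1.** *Let $\mathbb I$ be any positive-definite inertia on $\mathfrak g$.*

*(a) If $\mathfrak r\ne0$, no periodic frame-independent $C^1$ regulator, with any number of states, locally exponentially stabilises a constant reference.*

*(b) If $\mathfrak r=0$, choose invariant symmetric forms $K_1,\dots,K_N$ with trivial common kernel, and let $\bar U>0$. For large $\Omega$, and then large $\lambda$, the memoryless law*

$$
F_E=-\lambda P_E-\lambda^2\dot S(\lambda t)\,e_E,\qquad S(t)=\sum_{j=1}^N\sin(j\Omega t)K_j, \tag{15}
$$

*is frame independent and makes $(e,u)=0$ locally exponentially stable, uniformly over all references with $\sup_t|U_d|\le\bar U$.*

*Proof.* (a) We first show that every invariant bilinear form, symmetric or not, annihilates $\mathfrak r$. Inner products on $\mathfrak g/[\mathfrak g,\mathfrak g]$ pull back to invariant forms, so $\mathfrak r\subset[\mathfrak g,\mathfrak g]$. If $\beta$ is invariant and skew, then $\beta([X,Y],Z)$ is skew in $X,Y$ and symmetric in $Y,Z$, so it vanishes. Splitting a form into its symmetric and skew parts proves the claim.

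Take $Q_d$ to be the identity. Start the linearised regulator at $z_E=0$ and apply the constant input $(e_0,0,0)$. Its output is $K(t)e_0$ for some matrix $K(t)$, and frame independence makes $K(t)$ an invariant bilinear form. For $0\ne e_0\in\mathfrak r$ the output is zero. The linearised closed loop then has a solution with $e\equiv e_0$ and $u\equiv0$, which rules out exponential stability.

(b) Frame independence follows from the invariance of the $K_j$. For $\lambda=1$ and $U_d=0$, the linearised closed loop is $\mathbb I\ddot e+\mathbb I\dot e+\dot Se=0$. With $W=\mathbb I^{-1}$ and $w=\mathbb I\dot e+Se$, it becomes

$$
\dot e=W(w-Se),\qquad \dot w=(SW-I)(w-Se).
$$

The coefficients are fixed periodic functions of $\Omega t$. The mean system is

$$
\dot e=Ww,\qquad \dot w=-w-\tfrac12\sum_jK_jWK_j\,e.
$$

The matrix $\sum_jK_jWK_j$ is positive definite because the $K_j$ have trivial common kernel. The mean system is thus a damped oscillator, and its matrix $\bar{\mathcal A}$ is Hurwitz. For large $\Omega$, the monodromy matrix $I+(2\pi/\Omega)\bar{\mathcal A}+O(\Omega^{-2})$ has all its eigenvalues inside the unit circle.

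Fix such an $\Omega$ and rescale time as in Step 4 of Theorem 5.1. The reference then enters only through the term $-\lambda^{-1}\operatorname{ad}_{U_d}e$. Lemma 2.2 with $\mathcal C=\{0\}$ completes the proof. ∎

**Corollary 7.2.** *For $d\ge2$, a periodic or time-invariant frame-independent $C^1$ regulator that locally exponentially stabilises a constant reference exists on $\mathbf{SE}(d)$ if and only if $d=3$.*

*Proof.* For $d=3$ the Klein form is nondegenerate, so $\mathfrak r=0$. For $d\ne3$ we show that every translation $v$ lies in $\mathfrak r$. Let $\beta$ be an invariant form.

Write $v=[X,v']$ with $X\in\mathfrak{so}(d)$ and $v'$ a translation. For any translation $w$, we have $\beta(v,w)=\beta(X,[v',w])=0$.

It remains to consider $\beta(v,\cdot)$ on $\mathfrak{so}(d)$. For $d\ge4$ this functional is fixed by a copy of $\mathbf{SO}(d-1)$. That group fixes no nonzero element of $\mathfrak{so}(d)\cong\mathfrak{so}(d-1)\oplus\mathbb R^{d-1}$, so the functional is zero. For $d=2$ the half-turn negates $v$ and fixes $\mathfrak{so}(2)$, so the functional is again zero. ∎

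The special role of dimension three is known for bi-invariant pseudo-Riemannian metrics (Miolane and Pennec, 2015). The criterion $\mathfrak r=0$ is strictly weaker than the existence of such a metric. On the extended pose group $\mathbf{SE}_2(3)$ (Barrau and Bonnabel, 2017), the two Klein forms have trivial common kernel. Yet every invariant form there is degenerate, because the six translation directions are isotropic in a nine-dimensional algebra.

On $\mathbf{SE}(3)$ one may take $N=1$ and $K_1=\mathcal K$. By (1), the second term of (15) is then the force of an oscillating saddle potential proportional to $\theta_E^\top\rho_E$, as in a Paul trap. This also shows that time invariance is essential in Theorems 6.1 and 6.2.

## 8 Discussion

The law (6) improves on the PD law of Hampsey et al. (2026) in three respects. It has no lever arm, its convergence is exponential from large errors, and the physical state converges along unbounded references such as lines and helices. Theorem 6.1 gives the price for any time-invariant $C^1$ regulator with uniform performance: internal stability is lost, and some fast reference is destabilising.

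We do not propose (6) as a finished practical design. The gains found in the proof leave the slow modes lightly damped, and the overshoot constant may be large. An unstable regulator also needs care under actuator saturation, which we have not studied. A designer who is willing to choose a point on the body can use the simpler left-invariant laws. These lie outside Definition 4.1, because their gains depend on $Q_d$ when written in terms of the equivariant error.

Two questions remain open. We have not determined whether one or two states suffice for a range-uniform regulator that may depend on the orientation of the inertial frame. Nor do we know whether a uniform decay rate, without a uniform overshoot bound, already forces an unstable pole.

## 9 Conclusion

We have shown that the lever arm can be removed from equivariant tracking control of a submersible without changing the error or the feedforward. Among time-invariant frame-independent regulators, the least number of states that achieves asymptotic stability is three. A $C^1$ regulator in this class that stabilises exponentially has an unstable pole of multiplicity at least three. The explicit law (6) attains both bounds and gives semi-global exponential tracking, for attitude errors below $\pi$, of all references below a prescribed speed. With periodic gains, frame-independent $C^1$ local exponential regulation is possible on exactly those connected matrix Lie groups whose invariant symmetric forms have trivial common kernel.
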